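# Exact Threshold for Predicting Tastes from Likes and Dislikes in Knowledge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers with hidden $M$-dimensional Gaussian tastes report only the signs of their overlaps along the edges of a sparse network. We prove, for every $M\ge2$, that macroscopic prediction of unknown overlaps on a random network is possible if and only if the mean degree exceeds $\pi\,\Gamma(\frac{M+1}{2})^2/\Gamma(\frac M2)^2$. Above this point it takes polynomial time. We also find the exact threshold for noisy reports and for every tree, and bound the predictive power of networks with loops. The impossibility results follow from a new sharp entropy inequality on the sphere.

---

Much of what a recommendation service learns arrives one bit at a time: a customer likes something or does not. A single answer says almost nothing about tastes with many components. Yet answers are linked through the people and products they share, and enough of them reveal a common hidden geometry. How many are enough?

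Maslov and Zhang [1] turned this question into a model of *knowledge networks*, an early form of low-rank matrix completion. They proposed two transitions in the density $p$ of known opinions. Prediction begins at $p_1$, which they identified with percolation, and reconstruction becomes unique at a rigidity threshold $p_2$. They noted that a chain of opinions loses its predictive power exponentially with its length, so that many chains must act together. They also stressed that real reports may consist of noisy signs, but analyzed only exact overlaps. Our aim is to locate the onset of prediction exactly for such one-bit reports.

Let each of $N$ customers carry an independent standard Gaussian vector $\mathbf r_i\in\mathbb R^M$, with $M\ge2$ fixed. The overlap of two customers is $\Omega_{ij}=\mathbf r_i\cdot\mathbf r_j$. Write $x_i=\mathbf r_i/|\mathbf r_i|$ and $t_{ij}=x_i\cdot x_j$. A matchmaker knows a network $G$, chosen independently of the tastes, and a report $Y_{ij}=\pm1$ on each edge. Given the tastes, the reports are independent, with means $g(t_{ij})$.

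We assume throughout that $g:[-1,1]\to[-1,1]$ is odd, and that it is positive, nondecreasing and concave on $(0,1]$. This includes: 1) exact signs, $Y_{ij}=\operatorname{sign}\Omega_{ij}$; 2) signs reversed with probability $\varepsilon<1/2$; 3) reports $\operatorname{sign}(t_{ij}+\xi_{ij})$ with any symmetric unimodal noise, such as the logistic and probit models for unit vectors. Set
$$
\beta=\mathbb E[t_{12}\,g(t_{12})],\qquad \lambda=\beta^2 .
$$
By symmetry $\mathbb E[Y_{ij}x_j\mid x_i]=\beta x_i$.

The cosine $t_{ij}$ has variance $1/M$, and its best predictor is $\bar t_{ij}=\mathbb E[t_{ij}\mid G,Y]$. We measure the predictive power of a network by the explained fraction of the variance,
$$
\mathcal P(G)=\frac{M}{N^2}\sum_{i,j}\mathbb E\,\bar t_{ij}^{\,2}.
$$
The corresponding fraction for $\Omega_{ij}$, $i\neq j$, differs by a constant factor, since the lengths $|\mathbf r_i|$ are independent of the directions and reports. If $G$ is random, we average over it too.

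Earlier work approaches the threshold mostly from above. Error bounds for completion from real entries [2] and from one-bit entries [3] do not identify a critical degree. Spectral methods have definite thresholds [4–6], of the Kesten–Stigum type [7], and Ref. [4] raises the problem of computing the information-theoretic one. The general impossibility results for labelled networks rest on percolation [8,9]. Applied directly to exact signs, they give nothing beyond mean degree one. In growing dimension the scaling of related thresholds is known [10], and the rigidity transition has recently been studied in every fixed dimension [11].

The Kesten–Stigum bound need not be the true threshold. It is exact for Ising spins [12,13], for nearly symmetric binary channels [14], and in some three- and four-state cases [15,16], but it fails for Potts models with five or more states [15]. The closest result to ours is that of Evans, Kenyon, Peres and Schulman [13], which is the case $M=1$ of the tree statement in Theorem 2. We show that the bound remains exact for continuous tastes of every dimension.

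Consider first random networks. Divide the customers into finitely many classes of sizes $N_a$, where each $N_a/N$ has a positive limit. Join members of classes $a,b$ independently with probability $\kappa_{ab}/N$, where $\kappa$ is symmetric and irreducible. Let $d$ be the top eigenvalue of the limit of the matrix $A_{ab}=\kappa_{ab}N_b/N$. For a single class, $d=pN$. For $N_r$ readers who report $K$ opinions on $N_b$ books, $d\simeq K/\sqrt{N_rN_b}$.

**Theorem 1.** *If $d\lambda\le1$, then $\mathcal P\to0$ as $N\to\infty$. If $d\lambda>1$, then $\liminf\mathcal P>0$, and a randomized polynomial-time algorithm predicts each $t_{ij}$, $i\ne j$, with correlation bounded away from zero.*

For exact signs in a single population, prediction therefore begins at
$$
p_1=\frac{\pi}{N}\left[\frac{\Gamma\big(\frac{M+1}2\big)}{\Gamma\big(\frac M2\big)}\right]^2 .\tag{1}
$$
The critical degree is $\pi^2/4$, $4$ and $9\pi^2/16$ for $M=2,3,4$, and grows as $\pi M/2$. Random reversals divide it by $(1-2\varepsilon)^2$.

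Randomness of the network is not needed for impossibility. For a vertex $i$ of any network put
$$
q_n(i)=\mathbb E\,\big|\mathbb E[x_i\mid Y,\ (x_j:\operatorname{dist}(i,j)\ge n)]\big|^2 .
$$
This measures what is known about $x_i$ when all distant tastes are disclosed. The branching number of a locally finite rooted tree is
$$
\operatorname{br}T=\sup\Big\{b>0:\ \inf_\Pi\sum_{j\in\Pi}b^{-|j|}>0\Big\},
$$
where $|j|$ is the depth of $j$, and $\Pi$ runs over finite sets of non-root vertices separating the root from infinity [17]. For a finite tree we set $\operatorname{br}T=0$.

**Theorem 2.** *At the root of a tree $T$, $q_n\to0$ if $\lambda\operatorname{br}T<1$, and $\inf_nq_n>0$ if $\lambda\operatorname{br}T>1$. Moreover, let $G_N$ be any networks in which the neighborhoods of a uniformly chosen vertex converge in law to those of a random tree $T$. If $\lambda\operatorname{br}T<1$ almost surely, then $\mathcal P(G_N)\to0$.*

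The same constant governs networks with loops. For a set $S\not\ni i$, let $I_G(i;S)=I(x_i;Y,x_S)$ be the mutual information between $x_i$ and the reports together with the tastes in $S$. Let $\gamma$ be an induced (chordless) path of length $|\gamma|\ge0$ that starts at $i$ and avoids $S$. Let $\nu(\gamma)$ count the neighbors of its last vertex that lie off $\gamma$ and either belong to $S$ or are adjacent to an earlier vertex of $\gamma$.

**Theorem 3.** *In every finite network,*
$$
I_G(i;S)\le\ln2\sum_\gamma\lambda^{|\gamma|}\,\nu(\gamma).\tag{2}
$$
*In particular, suppose that all degrees are at most $D<1/\lambda$, and that any two vertices have at most $c$ common neighbors. Then*
$$
\limsup_{N\to\infty}\mathcal P\le\frac{2c}{M(1-D\lambda)^2}.\tag{3}
$$

For large $M$, Eq. (3) excludes appreciable prediction whenever $c\ll M$ and $D\lambda$ stays away from one, on lattices for instance. It does not assert exact vanishing when loops are present.

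The impossibility statements all come from one inequality. Integrals below are taken over the unit sphere of $\mathbb R^M$ with its uniform probability measure. Define
$$
(Hf)(\theta)=\int g(\theta\cdot x)f(x)\,dx,\qquad
\Phi(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u).
$$
Thus $\ln 2-\Phi(u)$ is the entropy of a bit with mean $u$. Write $\operatorname{Ent}f=\int f\ln f$.

**Theorem 4.** *Every probability density $f$ on the sphere satisfies*
$$
\int\Phi(Hf)\le\lambda\operatorname{Ent}f .\tag{4}
$$

In words, one report passes on at most a fraction $\lambda$ of what is known about a customer, whatever form that knowledge takes. The densities $f=1+\epsilon x^{(1)}$ with $\epsilon\to0$ show that $\lambda$ cannot be decreased. We first derive Theorems 1–3 from Eq. (4), and prove it afterwards.

We need two elementary bounds. Since $\int e^{y\cdot x}dx\le e^{|y|^2/2M}$, a density with mean $m$ has $\operatorname{Ent}f\ge M|m|^2/2$. With $S_n=\{j:\operatorname{dist}(i,j)\ge n\}$, this gives
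$$
q_n(i)\le\frac2M\,I_G(i;S_n).\tag{5}
$$
Next put $z=\frac MN\sum_{j\in S_n}\bar t_{ij}x_j$ and $P_i=\frac MN\sum_{j\in S_n}\mathbb E\,\bar t_{ij}^{\,2}$, so that $\mathbb E\,z\cdot x_i=P_i$. The matrix $\Sigma=\frac MN\sum_jx_jx_j^{\top}$ satisfies $\mathbb E\|\Sigma-1\|\le M/\sqrt N$. From $|z|^2\le\|\Sigma\|\frac MN\sum_{j\in S_n}\bar t_{ij}^{\,2}$ we get $\mathbb E|z|^2\le P_i+M^2/\sqrt N$. Since $q_n(i)\ge2\,\mathbb E\,z\cdot x_i-\mathbb E|z|^2$, it follows that
$$
\mathcal P(G)\le\frac1N\sum_i\Big[q_n(i)+\frac MN\,\#\{j:\operatorname{dist}(i,j)<n\}\Big]+\frac{M^2}{\sqrt N}.\tag{6}
$$

*Proof of Theorem 3.* Label the neighbors of $i$ by $1,\dots,k$, and let $Y_1,\dots,Y_k$ be the reports joining them to $i$. Let $W$ consist of $x_S$ and all other reports. It is independent of $x_i$. Let $W_j$ consist of $W$ and the tastes of all neighbors of $i$ other than $j$. With $\mathcal S$ denoting Shannon entropy,
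$$
\begin{aligned}
I_G(i;S)=I(x_i;Y_1,\dots,Y_k\mid W)
&\le\sum_j\big[\ln2-\mathcal S(Y_j\mid x_i,W,Y_1,\dots,Y_{j-1})\big]\\
&\le\sum_j\big[\ln2-\mathcal S(Y_j\mid x_i,W_j)\big].
\end{aligned}
$$
In the last step we conditioned on more. Once $x_i$ and $W_j$ are given, the earlier reports are independent noise and can be dropped.

A term with $j\in S$ is at most $\ln2$. For $j\notin S$, let $f_j$ be the conditional density of $x_j$ given $W_j$. The vector $x_i$ is uniform and independent of $(x_j,W_j)$. Hence the term equals $\mathbb E\int\Phi(Hf_j)$, which is at most $\lambda I(x_j;W_j)$ by Eq. (4). Writing $\partial i$ for the set of neighbors, we obtain
$$
I_G(i;S)\le|\partial i\cap S|\ln2+\lambda\sum_{j\in\partial i\setminus S}I_{G-i}\big(j;(S\cup\partial i)\setminus\{j\}\big).
$$
Iterate this inequality. Each step deletes the current vertex and discloses its other neighbors, so the vertices visited form an induced path $\gamma$ avoiding $S$. Its last vertex has $\nu(\gamma)$ disclosed neighbors. This proves Eq. (2). Entropy recursions on trees were used in [18], and the expansion along paths is in the spirit of [19].

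For Eq. (3) take $S=S_n$. There are at most $D^L$ paths of length $L$. Each has $\nu\le cL$ if $L<n-1$, and $\nu\le D$ otherwise. Insert these bounds into Eqs. (2), (5) and (6), and let $N\to\infty$ and then $n\to\infty$. ∎

*Proof of Theorem 2.* Fix a separating set $\Pi$. For large $n$ it separates the root $o$ from $S_n$, so conditional independence and Eq. (2) give
$$
I_T(o;S_n)\le I_T(o;\Pi)\le\frac{\ln2}{\lambda}\sum_{j\in\Pi}\lambda^{|j|}.
$$
If $\lambda\operatorname{br}T<1$, the right side can be made arbitrarily small, and Eq. (5) gives $q_n\to0$. In any network, $q_n(i)$ is at most one and depends only on the ball of radius $n$ around $i$. The statement about $G_N$ thus follows from Eq. (6) and bounded convergence.

For the converse we follow [13]. If $\lambda\operatorname{br}T>1$, there is a unit flow $\phi$ from the root to infinity with $\mathcal E=\sum_j\phi_j^2\lambda^{-|j|}<\infty$ [17]. Let $Y_{[o,j]}$ be the product of the reports between $o$ and $j$, and put
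$$
z=\beta^{-n}\sum_{|j|=n}\phi_j\,Y_{[o,j]}\,x_j .
$$
Then $\mathbb E\,z\cdot x_o=1$. Also $\mathbb E|z|^2=\sum_{j,k}\phi_j\phi_k\lambda^{-|j\wedge k|}\le\mathcal E$, where $j\wedge k$ is the last common ancestor. Hence $q_n\ge1/\mathcal E$. ∎

*Proof of Theorem 1 for $d\lambda\le1$.* The neighborhoods converge to those of the multitype Poisson branching process with mean matrix $A$ [20]. Let $I_n(a)$ and $q_n(a)$ be the averages of $I_T(o;S_n)$ and $q_n(o)$ for a root of class $a$. To include the critical point we keep the redundancy between branches.

Fix the tree and disclose depth $n+1$. For a child $j$ of the root, let $W_j$ now denote the reports and disclosed tastes in its subtree. Put $Z_j=(Y_{oj},W_j)$, $m_j=\mathbb E[x_j\mid W_j]$ and $q_j=\mathbb E|m_j|^2$. The $Z_j$ are independent given $x_o$. Thus $\sum_jI(x_o;Z_j)-I(x_o;(Z_j)_j)$ is the divergence of their joint law from the product of its marginals. It is nonnegative, and at least $I(Z_1;Z_2)$ for any two children. As before, Eq. (4) gives $I(x_o;Z_j)\le\lambda I(x_j;W_j)$.

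Rotational symmetry gives $\mathbb E[m_j\mid x_j]=q_jx_j$, and hence $\mathbb E[Y_{oj}m_j\mid x_o]=\beta q_jx_o$. The variable $Y_{o1}Y_{o2}\,m_1\cdot m_2\in[-1,1]$ therefore has mean $\lambda q_1q_2$, whereas its mean would vanish for independent $Z_1,Z_2$. By Pinsker's inequality, $I(Z_1;Z_2)\ge(\lambda q_1q_2)^2/2$.

If $A_{ab}>0$, a root of class $a$ has two children of class $b$ with positive probability. Averaging over trees gives, for some $c_0>0$ and every such $b$,
$$
I_{n+1}(a)\le\lambda\sum_{a'}A_{aa'}I_n(a')-c_0\,q_n(b)^4 .
$$
Pair this with the positive left eigenvector of $A$ and sum over $n$. Since $d\lambda\le1$ and $I_1(a)<\infty$, we find $\sum_nq_n(b)^4<\infty$ for every $b$. Equation (6) now gives $\mathcal P\to0$. ∎

Above the threshold the matchmaker simply adds up chains of reports. This half of Theorem 1 adapts a standard method from community detection [21].

*Proof of Theorem 1 for $d\lambda>1$.* Here $A$ and $d$ take their values at size $N$, and $C$ denotes constants independent of $N$. Choose $L=O(\ln N)$ with $(d\lambda)^L\ge N$. Let $X_{ij}=\sum_\gamma\prod_{e\in\gamma}Y_e$, summed over self-avoiding paths of length $L$ from $i$ to $j$ in $G$.

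The expected number of paths of length $\ell$ between two given vertices is at most $Cd^\ell/N$. By the Perron–Frobenius theorem, for $\ell=L$ of suitable parity it is at least $d^L/(CN)$. Therefore
$$
\mathbb E[X_{ij}t_{ij}]\ge(\beta d)^L/(CN).\tag{7}
$$
Expanding Eq. (4) around $f=1$, and using $H1=0$, shows that $H$ has norm at most $\beta$ on $L^2$. Since $|g|\le1$, the kernel of $H^\ell$ is bounded in absolute value by $\beta^{\ell-2}$.

Consider two paths $\gamma,\gamma'$ that share $k$ edges, with $\gamma'$ making $e$ excursions from $\gamma$. An excursion has its ends on $\gamma$ but no edges or interior vertices on it. Cutting at these ends splits the union into at most $3e+1$ paths, each wholly shared or wholly unshared. Shared reports square to one. Integrating along the unshared pieces bounds the expected product of the reports by $\lambda^{L-k-3e-1}$ in absolute value. For a given pattern of excursions, the expected number of pairs is at most $C^{e+1}d^{2L-k}N^{-1-e}$. Each pattern thus contributes at most
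$$
C^{e+1}(\beta d)^{2L}(d\lambda)^{-k}N^{-1-e}
$$
to $\mathbb EX_{ij}^2$. For $e=0$ we have $k=L$. For $e=1$ there are at most $k+1$ patterns with given $k$. For $e\ge2$ there are at most $(L+1)^{3e}$ patterns, specified by the ends and lengths of the excursions. Summing, $\mathbb EX_{ij}^2\le C(\beta d)^{2L}/N^2$. Together with Eq. (7), this bounds the correlation away from zero.

To compute the predictor, use color coding [22]. Color the vertices at random with $L+1$ colors, and sum over paths with distinct colors by dynamic programming, in time $2^LN^{O(1)}$. Divide by the probability that a path is retained, which is at least $\exp(-L-1)$. Average over $\lceil\exp(L+1)\rceil$ independent colorings. This preserves Eq. (7) and at most doubles our bound on the second moment. ∎

It remains to prove Theorem 4. We will show that the logarithm of an extremal density has a largest slope $h$ that is bounded by a fixed fraction of itself.

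Replacing $g(t)$ by $\min\{g(t),t/\epsilon\}$ on $[0,1]$ and letting $\epsilon\to0$ at the end, we may assume that $g$ is Lipschitz. Then $g'$ is bounded, even, nonnegative and nonincreasing in $|t|$. The operator $H$ is symmetric and annihilates even functions. Call a function *axial* if it depends only on the first coordinate, and regard it as a function on $[-1,1]$. Then $H$ maps axial functions to odd axial functions, and it maps the function $s\mapsto s$ to $t\mapsto\beta t$. Let $\rho\ge0$ be a random variable with $\rho^2\sim\operatorname{Beta}(\frac32,\frac{M-2}2)$, and $\rho=1$ if $M=2$.

We need three lemmas. The first is a classical skewness argument (cf. [23]).

**Lemma 1.** *Let $t\in[-1,1]$ have an even density $\pi(t)$, and suppose that $(1+g)\pi$ is nondecreasing up to the right end of its support. Then for $a\ge0$,*
$$
\frac{\mathbb E[g(t)e^{at}]}{\mathbb E[e^{at}]}\le\tanh\big(a\,\mathbb E[t\,g(t)]\big).
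$$

*Proof.* Let $V$ have density $(1+g)\pi$. Its mean is $m=\mathbb E[t\,g(t)]$. The left side equals $\mathbb E\sinh aV/\mathbb E\cosh aV$, so the claim is that $\mathbb E\sinh a(V-m)\le0$. Put
$$
\Delta(z)=\Pr(V>m+z)-\Pr(V<m-z),\qquad z\ge0 .
$$
This function is nonincreasing until $m+z$ reaches the right end of the support, and nonpositive afterwards. It thus changes sign at most once, from plus to minus, and its integral is zero. Since $\cosh az$ is nondecreasing,
$$
\mathbb E\sinh a(V-m)=a\int_0^\infty\Delta(z)\cosh az\,dz\le0. \qquad∎
$$

**Lemma 2.** *Let $b(s)=sR(|s|)$ with $R\ge0$ bounded. Then $Hb$ is nondecreasing. If $R$ is also nondecreasing, then $(Hb)'\le\beta\,\mathbb ER(\rho)$ on $(-1,1)$.*

*Proof.* Take $x=(\sin\varphi,\cos\varphi,0,\dots)$ with $|\varphi|<\pi/2$. Write the first two coordinates of a uniform point $\theta$ as $(\varrho\cos\alpha,\varrho\sin\alpha)$, so that $\theta\cdot x=\varrho\sin(\alpha+\varphi)$. Differentiating in $\varphi$,
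$$
\cos\varphi\,(Hb)'(\sin\varphi)=\mathbb E_\varrho\big[\varrho^2J(\varphi)\big],\qquad
J(\varphi)=\int_0^{2\pi}\cos\alpha\;U(\alpha)\,\cos(\alpha+\varphi)\,V(\alpha+\varphi)\,\frac{d\alpha}{2\pi},
$$
where $U(\alpha)=R(\varrho|\cos\alpha|)$ and $V(\alpha)=g'(\varrho\sin\alpha)$.

The function $V$ is nonnegative and nondecreasing in $|\cos\alpha|$. Thus $\omega(\alpha)=V(\alpha)\cos\alpha$ is an odd nondecreasing function of $\cos\alpha$. Symmetrizing under $\alpha\to-\alpha$ gives
$$
J(\varphi)=\int_0^{2\pi}\cos\alpha\;U(\alpha)\,\big[\omega(\alpha+\varphi)+\omega(\alpha-\varphi)\big]\frac{d\alpha}{4\pi}.
$$
The bracket is zero or has the sign of $\cos(\alpha+\varphi)+\cos(\alpha-\varphi)=2\cos\alpha\cos\varphi$. Hence $J\ge0$ for every even $U\ge0$, which proves the first claim.

Now let $R$ be nondecreasing. We claim that $J(\varphi)\le J(0)\cos\varphi$. Decomposing into level sets, we may take $U$ and $V$ to be indicators of sets $\{|\cos\alpha|>\text{const}\}$. These sets are nested, and $J$ is symmetric in $U$ and $V$, so assume $V\le U$. By the positivity just proved, replacing $U$ by $1$ can only increase $J(\varphi)$. The result is $\cos\varphi\int V\cos^2\alpha\,d\alpha/2\pi=J(0)\cos\varphi$, as claimed. Therefore
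$$
(Hb)'\le(Hb)'(0)=\mathbb E\big[(\theta^{(1)})^2R(|\theta^{(1)}|)\,g'(\theta^{(2)})\big].
$$
Given $\theta^{(2)}$, we have $(\theta^{(1)})^2=(1-(\theta^{(2)})^2)\zeta$, where $\zeta\sim\operatorname{Beta}(\frac12,\frac{M-2}2)$, or $\zeta=1$ if $M=2$. Weighting by $\zeta$ turns this law into that of $\rho^2$. The last expectation is thus at most $\mathbb E[(\theta^{(1)})^2g'(\theta^{(2)})]\;\mathbb ER(\rho)$. The case $R=1$ of the formula for $(Hb)'(0)$ identifies the first factor as $\beta$. ∎

**Lemma 3.** *For $h\ge0$, let $f_h$ be the density proportional to $\exp(hx^{(1)})$. There is a bounded nondecreasing $R\ge0$ with $\mathbb ER(\rho)\le\beta$ such that*
$$
Hf_h(s)\le\tanh\big(hsR(s)\big),\qquad0\le s\le1 .
$$

*Proof.* Let $\mathbb E_y$ denote expectation under the density proportional to $e^{y\cdot x}$. Let $Z_k(a)$ be the average of $\exp(ax^{(1)})$ over the unit sphere of $\mathbb R^k$. It is a power series with nonnegative coefficients, so $Z_k(a)$ and $aZ_k'(a)/Z_k(a)$ are nondecreasing for $a\ge0$. By a rotation, $Hf_h(s)=\mathbb E_y\,g(x^{(1)})$ for any $y$ with $|y|=h$ and $y^{(1)}=hs$.

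Suppose first that $M\ge4$, and choose $y=(hs,0,0,h\sqrt{1-s^2},0,\dots)$. Let $w$ be the length of the first three coordinates of $x$. Condition on $w$ and on the remaining coordinates. By Archimedes' theorem, $x^{(1)}$ is then uniform on $[-w,w]$, tilted by $\exp(hsx^{(1)})$. Lemma 1 and Jensen's inequality give
$$
Hf_h(s)\le\mathbb E_y\tanh\big(hs\,\psi(w)\big)\le\tanh\big(hs\,\mathbb E_y\psi(w)\big),\qquad
\psi(w)=\frac1w\int_0^wt\,g(t)\,dt .
$$
Put $R(s)=\mathbb E_y\psi(w)$. The function $\psi$ is nondecreasing. The tilt multiplies the law of $w$ by a factor proportional to
$$
Z_3(hsw)\,Z_{M-3}\big(h\sqrt{1-s^2}\sqrt{1-w^2}\big).
$$
Since $aZ_k'/Z_k$ is nondecreasing, the ratio of this factor at $s'>s$ to its value at $s$ is nondecreasing in $w$. Hence $R$ is nondecreasing.

Now let $y/h$ be uniform on the sphere. The value $\mathbb E_y\psi(w)$ is $R$ evaluated at the length of the first three coordinates of $y/h$, and the mixture of the tilted laws is uniform. Thus, under the uniform law, $\mathbb ER(w)=\mathbb E\psi(w)=\beta$; this is also clear for $h=0$. Finally, $w^2\sim\operatorname{Beta}(\frac32,\frac{M-3}2)$ is stochastically larger than $\rho^2$. So $\mathbb ER(\rho)\le\beta$.

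For $M=2,3$ we take $R=\beta$. We have
$$
\mathbb E_y\,g(x^{(1)})=\mathbb E_y\big[g(|x^{(1)}|)\tanh(hs|x^{(1)}|)\big],
$$
and the integrand is nondecreasing in $|x^{(1)}|$. The transverse part $y_\perp$ of $y$ multiplies the law of $|x^{(1)}|$ by $Z_{M-1}\big(|y_\perp|\sqrt{1-(x^{(1)})^2}\big)$, which is nonincreasing. Setting $y_\perp=0$ can therefore only increase the expectation.

For $M=3$ the coordinate is uniform, and Lemma 1 applies. For $M=2$ it has density proportional to $(1-t^2)^{-1/2}$. Lemma 1 then applies to the odd functions $g_c$ that equal $\min\{t/c,1\}$ for $t\ge0$, with $0<c\le1$. Indeed, monotonicity needs checking only on $(-c,0)$. There the logarithmic derivative of $(1+g_c)(1-t^2)^{-1/2}$ is
$$
\frac1{c+t}+\frac t{1-t^2}\ge\frac1{1-t^2}>0 .
$$
Every $g$ in our class is a mixture of the $g_c$ and zero. Concavity of $\tanh$ on $[0,\infty)$ completes the proof. ∎

*Proof of Theorem 4.* Fix $\mu>\lambda$ and $B>0$. For densities $f$ and functions $|b|\le B$ put
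$$
\Psi(b,f)=\int b\,Hf-\int\ln\cosh b-\mu\operatorname{Ent}f .
$$
Since $\Phi(u)=\sup_b(bu-\ln\cosh b)$, it is enough to show that $\Psi\le0$, and then to let $B\to\infty$ and $\mu\downarrow\lambda$.

For fixed $b$, the best $f$ is proportional to $\exp(Hb/\mu)$, and the value is $\mu\ln\int e^{Hb/\mu}-\int\ln\cosh b$. This is weakly upper semicontinuous on the weakly compact set $\{|b|\le B\}\subset L^2$. So a maximizer exists.

We use the rearrangement theorem of Baernstein and Taylor [24]: for a bounded nondecreasing $g$, the integral $\iint b(\theta)g(\theta\cdot x)f(x)$ does not decrease when $b$ and $f$ are replaced by nondecreasing axial functions with the same distributions. The other two terms of $\Psi$ are unchanged by this replacement. Replacing $b$ by its odd part preserves $Hb$ and does not increase $\int\ln\cosh b$. We may therefore choose a maximizer with $b$ axial, odd and nondecreasing. Optimality in each variable gives, almost everywhere,
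$$
f\propto e^F,\quad F=Hb/\mu,\qquad b(s)=\min\{B,\operatorname{artanh}Hf(s)\}\ge0\quad(s>0).
$$

The function $Hf$ is Lipschitz and vanishes on the equator, so $0\le b(s)\le Cs$ for $s>0$. Apply Lemma 2 to $b$ and to $Cs-b$. It follows that $F'\ge0$ and that $h=\sup F'$ is finite. By the definition of $h$, the ratio $f/f_h$ is nonincreasing.

Let $b_0(s)=sR_0(|s|)$ with any bounded $R_0\ge0$. By Lemma 2, $Hb_0$ is nondecreasing, and hence
$$
\int b_0\,(Hf-Hf_h)=\int(Hb_0)(f-f_h)\le0 .
$$
Thus $Hf\le Hf_h$ on $[0,1]$. By Lemma 3, $0\le b(s)\le b_h(s)$ for $s>0$, where $b_h(s)=hsR(|s|)$. Lemma 2, applied to $b_h-b$ and to $b_h$, now gives
$$
F'=\frac{(Hb)'}\mu\le\frac{(Hb_h)'}\mu\le\frac{h\beta\,\mathbb ER(\rho)}\mu\le\frac\lambda\mu\,h .
$$
Taking the supremum yields $h\le\lambda h/\mu$, so $h=0$. Then $f=1$ and $b=0$, and the maximum of $\Psi$ is zero. ∎

The network argument also limits what a finer grading scale could achieve. Let $f_\theta$ be the average of $f$ over rotations about the axis $\theta$, and use the heat-flow method of [25]. By the Cauchy–Schwarz inequality, the Fisher information of $f_\theta$ is at most $\int(\tau\cdot\nabla f)^2/f$, where $\tau$ is the unit tangent pointing toward $\theta$. For uniform $\theta$, this tangent is uniform in $M-1$ dimensions. Averaging over rotations commutes with the heat flow, so integration along the flow gives
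$$
\int\operatorname{Ent}f_\theta\,d\theta\le\frac{\operatorname{Ent}f}{M-1}.
$$
Now disclose the lengths $|\mathbf r_i|$, and let each report be any noisy function of $\Omega_{ij}$ with $Q<\infty$ values. In the proof of Eq. (2), replace $\ln2-\mathcal S$ by the divergence of a report's conditional law from its prior law. Data processing then gives Eq. (2) with $1/(M-1)$ in place of $\lambda$ and $\ln Q$ in place of $\ln2$. No grading scale therefore permits prediction on tree-like networks with branching number below $M-1$, whereas the critical degree in Eq. (1) is less than $\pi M/2$.

We have located the onset of prediction in one-bit knowledge networks for every number of hidden features. On random networks, summing chains of reports succeeds as soon as any method does, so there is no regime in which prediction is possible but computationally hard. When there are many features, likes and dislikes require only about $\pi/2$ times as many answers as the best grading scale. It remains open whether the loop terms in Eq. (2) can be removed, leaving only a sum over self-avoiding paths to $S$. That would give exponential decay of predictability on every network of maximum degree below $1/\lambda$.

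---

[1] S. Maslov and Y.-C. Zhang, Phys. Rev. Lett. **87**, 248701 (2001).

[2] R. H. Keshavan, A. Montanari, and S. Oh, IEEE Trans. Inf. Theory **56**, 2980 (2010).

[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, Inf. Inference **3**, 189 (2014).

[4] A. Saade, F. Krzakala, and L. Zdeborová, arXiv:1506.03498.

[5] C. Bordenave, S. Coste, and R. R. Nadakuditi, arXiv:2005.06062.

[6] L. Stephan and L. Massoulié, arXiv:2004.07408.

[7] H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).

[8] J. Xu, L. Massoulié, and M. Lelarge, in *Proc. COLT* (2014).

[9] E. Abbe and E. Boix-Adserà, Ann. Appl. Probab. **30**, 1066 (2020); Y. Polyanskiy and Y. Wu, Math. Stat. Learn. **2**, 1 (2019).

[10] A. Göbel, M. Pappik, and L. Schiller, arXiv:2602.11129; C. Mao, Y. Wu, and J. Xu, arXiv:2602.14998.

[11] Y. Peled, arXiv:2605.25711.

[12] P. M. Bleher, J. Ruiz, and V. A. Zagrebnov, J. Stat. Phys. **79**, 473 (1995).

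[13] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[14] C. Borgs, J. Chayes, E. Mossel, and S. Roch, in *Proc. FOCS* (2006).

[15] A. Sly, Ann. Probab. **39**, 1365 (2011); E. Mossel, A. Sly, and Y. Sohn, in *Proc. STOC* (2023).

[16] OpenAI, *The exact reconstruction threshold for the three-state symmetric channel*, preprint (2026), github.com/openai/math.

[17] R. Lyons, Ann. Probab. **18**, 931 (1990).

[18] C. Külske and M. Formentin, Electron. Commun. Probab. **14**, 587 (2009); Y. Gu and Y. Polyanskiy, Commun. Math. Phys. **404**, 769 (2023).

[19] D. Weitz, in *Proc. STOC* (2006).

[20] B. Bollobás, S. Janson, and O. Riordan, Random Struct. Algorithms **31**, 3 (2007).

[21] L. Massoulié, in *Proc. STOC* (2014); S. B. Hopkins and D. Steurer, in *Proc. FOCS* (2017).

[22] N. Alon, R. Yuster, and U. Zwick, J. ACM **42**, 844 (1995).

[23] W. R. van Zwet, *Convex Transformations of Random Variables* (Mathematisch Centrum, Amsterdam, 1964).

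[24] A. Baernstein II and B. A. Taylor, Duke Math. J. **43**, 245 (1976).

[25] E. A. Carlen, E. H. Lieb, and M. Loss, J. Geom. Anal. **14**, 487 (2004).
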